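\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\TV}{d_{\rm TV}}

\begin{document}

\title[Polynomials in log-concave random vectors]
{Total variation bounds for second degree polynomials
in log-concave random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the law of a second degree polynomial in an arbitrary
isotropic log-concave random vector is Lipschitz stable in total variation
under polynomial perturbations, provided that its quadratic part has rank
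at least three. The constant depends only on the degree of the perturbation
and on the geometric mean of the moduli of the non-zero eigenvalues.
For a positive semidefinite quadratic part the two largest eigenvalues suffice.
\end{abstract}

\maketitle

\noindent
Keywords: log-concave measure, quadratic form, total variation distance, localization

\noindent
AMS Subject Classification: 60E15, 60E05, 52A23, 42B20

\section{Introduction}

Let $X$ be a log-concave random vector in $\R^n$, for example a uniform point
of a convex body. After an affine change of variables we may assume that $X$
is isotropic, i.e. it has zero mean and identity covariance.
For polynomials $f$ and $g$ of degree at most $d$ we compare the distance
$$
\TV\bigl(f(X),g(X)\bigr):=\sup\bigl\{\E[\varphi(f(X))-\varphi(g(X))]\colon
\varphi\in C_0^\infty(\R),\ \|\varphi\|_\infty\le1\bigr\}
$$
with $\|f-g\|_2$, where $\|h\|_q:=(\E|h(X)|^q)^{1/q}$.

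For Gaussian $X$ and non-constant $g$, the Davydov--Martynova inequality
(see \cite{DM} and also \cite{NP}, \cite{BKZ}) bounds this distance by a multiple of
$\|f-g\|_2^{1/d}$. Kosov improved it in two different directions.
In \cite{K-IMRN} he showed that the Gaussian assumption can be dropped:
\begin{equation}\label{holder}
\TV\bigl(f(X),g(X)\bigr)\le C(d)\,({\rm Var}\,g(X))^{-\frac1{2d}}\|f-g\|_2^{1/d}
\end{equation}
for every log-concave $X$. In \cite{K} he kept $X$ Gaussian and improved the
exponent for
\begin{equation}\label{g}
g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta,\qquad B=B^{T}.
\end{equation}
Namely, if $B$ has non-zero eigenvalues $s_1,s_2$ of one sign, as it does
whenever ${\rm rank}\,B\ge3$, then
\begin{equation}\label{gauss}
\TV\bigl(f(X),g(X)\bigr)\le \frac{C(d)}{\sqrt{s_1s_2}}\,\|f-g\|_2.
\end{equation}
No linear bound holds for $x_1^2-x_2^2$.
Related estimates for Gaussian quadratic forms can be found in
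\cite{GNSU}, \cite{CK}, and \cite{Zh}. For general log-concave vectors, the
dimension-free results on anti-concentration and regularity in
\cite{CW}, \cite{K-JMAA}, \cite{K-IMRN} (see also \cite{GM}, \cite{KZ})
give the exponent $1/2$ in degree two, whatever the rank.

We show that the linear rate also holds for all log-concave vectors.
If $B$ has rank $r\ge3$ and non-zero eigenvalues
$\lambda_1,\ldots,\lambda_r$, then (see Theorem~\ref{T2})
\begin{equation}\label{main1}
\TV\bigl(f(X),g(X)\bigr)\le
\frac{C(d)}{|\lambda_1\cdots\lambda_r|^{1/r}}\,\|f-g\|_2
\end{equation}
for every isotropic log-concave $X$. The number $C(d)$ does not depend on the
dimension, the rank, the signature, or the distribution.
Small eigenvalues can often be discarded. If $s_1,\ldots,s_k$, $k\ge2$,
are non-zero eigenvalues of one sign and $B$ has $m$ eigenvalues of the opposite
sign, then
\begin{equation}\label{main2}
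\TV\bigl(f(X),g(X)\bigr)\le
C(d)\,\frac{\min\{C^{m/k},(1+m)^2\}}{|s_1\cdots s_k|^{1/k}}\,\|f-g\|_2,
\end{equation}
where $C$ is an absolute constant. In particular, for semidefinite $B$
inequality \eqref{gauss} is true as it stands for all isotropic log-concave vectors.
We do not know whether the factor involving $m$ can be removed in general.
Theorem~\ref{T3} gives a linear bound for uniformly convex polynomials of higher degree.

It follows that in rank at least three the density of $g(X)$ has bounded variation,
and that the Carbery--Wright small ball rate $\varepsilon^{1/2}$ improves to
$\varepsilon$, with the same constants. Another consequence is the van der Corput
type estimate
\begin{equation}\label{vdc}
\Bigl|\int_Q e^{i(\langle Bx,x\rangle+\langle b,x\rangle)}\,dx\Bigr|
\le \frac{C}{|\det B|^{1/n}}
\end{equation}
for every convex body $Q\subset\R^n$ of volume one, $n\ge3$.

In contrast with the Gaussian case, a larger rank brings no further gain.
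For the Euclidean ball the density of $|X|^2$ has a jump of order one in every
dimension. The constant in \eqref{main1} is of the right order for every $B$
with non-zero eigenvalues $\pm1$. For semidefinite $B$, the constant
$1/\sqrt{s_1s_2}$ formed from the two largest eigenvalues is of the right order
for every spectrum, up to rounding the eigenvalues to powers of two
(see Remark~\ref{sharp}).

The proof of \eqref{gauss} fixes all variables but two. This loses a power of the
dimension for log-concave vectors, because typical planar sections of a convex body
can be very small. We keep the integration by parts identity used in \cite{K},
but apply it along a nonlinear vector field. This field is the metric projection of
the rescaled gradient of $g$ onto a convex set inscribed in a level set of the density.
Log-concavity bounds its divergence. The Blaschke--Santal\'o inequality and the
solution of the slicing problem by Klartag and Lehec \cite{KL} show that $g$ increases
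along the field fast enough to compensate for that divergence.
The remaining variables are removed by the localization method of
\cite{LS}, \cite{FG}, with constraints which keep a covariance determinant bounded below.

\section{Proof of the main technical result}

Throughout, $d\ge2$, the letters $C,c$ denote positive absolute constants, and $C(d)$
depends only on $d$. Their values may change from line to line.
We write $\BB$ for the Euclidean unit ball and $h:=f-g$.
This section is devoted to the following estimate.

\begin{theorem}\label{T1}
Let $X$ be an isotropic log-concave vector in $\R^n$, let $g$ be given by \eqref{g},
and let $\lambda_1,\ldots,\lambda_k$, $k\ge3$, be non-zero eigenvalues of $B$ of
arbitrary signs. Then, for every polynomial $f$ of degree at most $d$,
$$
\TV\bigl(f(X),g(X)\bigr)\le
\frac{C(d)\,C^{n/k}}{|\lambda_1\cdots\lambda_k|^{1/k}}\,\|f-g\|_2.
$$
\end{theorem}

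We use the slicing theorem \cite{KL} in its equivalent form for measures
(see \cite{BGVV}): every isotropic log-concave density $\rho$ on $\R^n$ satisfies
\begin{equation}\label{slice}
\sup\rho\le C_0^n,
\end{equation}
where $C_0$ is an absolute constant. We also use the moment comparison
$\|h\|_4\le C(d)\|h\|_2$ for polynomials of degree at most $d$ (see \cite{CW})
and the following standard facts (see \cite{BGVV}).
Log-concavity is preserved by affine images, products, and weak limits.
An isotropic log-concave random variable $\xi$ satisfies $P(\xi\ge0)\ge1/e$,
and its density is at most $\min\{1,Ce^{-c|t|}\}$.
Finally, since $\Gamma(a+1)\ge t^ae^{-t}$, a ball of radius $\sqrt n$ in a space of
any dimension has volume at most $e^{\pi n}$.

\begin{lemma}\label{L1}
Let $\rho$ be the upper semicontinuous density of an isotropic log-concave
vector $X$ in $\R^n$. There is a convex body $\Omega\supset\frac1{10}\BB$ such that
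$\rho\ge c^n$ on $\Omega$ and
\begin{equation}\label{hom}
\rho\bigl((1-t)x+ty\bigr)\ge e^{-Cnt}\rho(x),\qquad x\in\R^n,\ y\in\Omega,\ t\in[0,1].
\end{equation}
Moreover, $z+K\subset\Omega$ for some point $z$ and some origin-symmetric convex body
$K\subset\sqrt n\,\BB$ with $\vol K\ge c^n$.
\end{lemma}

\begin{proof}
Choose an absolute constant $c_1$ with $c_1^n\vol(3\sqrt n\,\BB)\le1/9$ and put
$$
\Omega:=\{x\colon|x|\le3\sqrt n,\ \rho(x)\ge c_1^n\}.
$$
By Markov's inequality, $P(X\notin\Omega)\le2/9$. If a point of $\frac1{10}\BB$ were
outside $\Omega$, separation would give a unit vector $\theta$ with
$P(\langle X,\theta\rangle\ge\frac1{10})\le\frac29$. But this probability is at least
$\frac1e-\frac1{10}>\frac29$. Inequality \eqref{hom} follows from log-concavity and
\eqref{slice}, since $\rho(x)^{1-t}\rho(y)^t\ge(c_1/C_0)^{nt}\rho(x)$.

By \eqref{slice}, $\vol\Omega\ge\frac79C_0^{-n}$. The function
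$z\mapsto\vol(\Omega\cap(2z-\Omega))$ vanishes outside $\Omega$ and has integral
$2^{-n}(\vol\Omega)^2$. Hence it is at least $2^{-n}\vol\Omega$ at some $z$,
and we take $K:=\frac13\bigl((\Omega-z)\cap(z-\Omega)\bigr)$.
\end{proof}

For a fixed test function $\varphi$, all the bounds to be proved survive passing to a
limit in which the laws of $X$ converge weakly together with all moments and
the coefficients of the polynomials converge. Replacing $X$ by
$(X+\delta Z)/\sqrt{1+\delta^2}$, with an independent standard normal $Z$, we assume
in the rest of this section that $\rho$ is smooth and positive and that $\rho$ and
$\nabla\rho$ decay exponentially. We also assume that
$B={\rm diag}(\lambda_1,\ldots,\lambda_n)$ is invertible.

Put $|u|_B^2:=\sum_i|\lambda_i|u_i^2$ and, with $K$ from Lemma~\ref{L1},
$$
\psi(x):=\max_{u\in K}\bigl\{\langle u,\nabla g(x)\rangle-|u|_B^2\bigr\}.
$$
Let $v(x)$ be the unique maximizer. We write
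$\partial_vF:=\langle\nabla F,v\rangle$ and define
$$
G:=\partial_vg=\psi+|v|_B^2,\qquad
\omega(dx):=\bigl(\rho+n^{-1}|\partial_v\rho|\bigr)\,dx.
$$

\begin{lemma}\label{L2}
The mapping $v$ is $1$-Lipschitz for the norm $|\cdot|_B$, and almost everywhere
$$
G\ge2|v|_B^2,\qquad |\dv v|\le n,\qquad |\partial_vG|\le2G.
$$
\end{lemma}

\begin{proof}
Let $|B|:={\rm diag}(|\lambda_i|)$. Completing the square shows that $v(x)$ is the
point of $K$ nearest in $|\cdot|_B$ to $|B|^{-1}Bx+\frac12|B|^{-1}b$.
The operator $|B|^{-1}B$ is an isometry of this Euclidean norm. So $v$ is
$1$-Lipschitz, and $|\dv v|\le n$.

The function $t\mapsto tG-t^2|v|_B^2$ attains its maximum on $[0,1]$ at $t=1$,
which gives $G\ge2|v|_B^2$. Since the maximizer is unique, $\nabla\psi=2Bv$.
Hence $|\partial_v\psi|\le2|v|_B^2$. The Lipschitz property gives
$\bigl|\partial_v|v|_B^2\bigr|\le2|v|_B^2$. Thus $|\partial_vG|\le4|v|_B^2\le2G$.
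\end{proof}

\begin{lemma}\label{L3}
For every polynomial $h$ of degree at most $d$,
$$
\|\partial_vh\|_4\le C(d)\,n\|h\|_4,\qquad \int h^4\,d\omega\le C(d)\|h\|_4^4.
$$
In particular, $\omega(\R^n)\le C$.
\end{lemma}

\begin{proof}
Let $y(x)$ be either $z$ or $z+v(x)$. In both cases $y$ is a $1$-Lipschitz mapping
into $\Omega$. For $0\le t\le\frac1{4n}$ put $T_t(x):=(1-t)x+ty(x)$. Then
$|T_t(x)-T_t(x')|_B\ge(1-2t)|x-x'|_B$. So $T_t$ is an injective Lipschitz mapping
whose Jacobian is at least $(1-2t)^n\ge1/2$ in modulus.
By \eqref{hom}, $\rho\le C\rho\circ T_t$. The change of variables formula gives
$$
\|F\circ T_t\|_q\le C\|F\|_q,\qquad q\ge1.
$$
If $F$ is a polynomial of degree at most $4d$, then so is $t\mapsto F(T_t(x))$.
By Lagrange interpolation, its derivative at zero is a linear combination of its values at
the points $t=\frac{j}{16dn}$, $0\le j\le4d$. The coefficients do not depend on $x$ and are
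bounded by $C(d)n$. Therefore,
\begin{equation}\label{markov}
\|\langle\nabla F(x),y(x)-x\rangle\|_q\le C(d)\,n\|F\|_q.
\end{equation}
Taking $F=h$ and subtracting the expressions for the two choices of $y$,
we get the first claim.

Differentiating \eqref{hom} at $t=0$ gives
$\langle\nabla\rho(x),y-x\rangle\ge-Cn\rho(x)$ for all $y\in\Omega$.
With $y=z\pm v(x)$ this becomes
$$
|\partial_v\rho|\le\langle\nabla\rho,z-x\rangle+Cn\rho.
$$
We multiply by $F=h^4$ and integrate by parts:
$$
\int F|\partial_v\rho|\,dx\le(C+1)n\int F\rho\,dx-\int\langle\nabla F,z-x\rangle\rho\,dx.
$$
Now \eqref{markov} with $q=1$ gives the second claim.
\end{proof}

Each derivative along $v$ thus costs a factor $n$. The next lemma shows that
$G$ is correspondingly large. Its covering argument is of the type
used in \cite{KM}.

\begin{lemma}\label{L4}
For every $T>0$,
$$
\omega(G\le nT)\le C^n\prod_{i=1}^nD_i,\qquad
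D_i:=\min\bigl\{1,\sqrt{T/|\lambda_i|}\bigr\}.
$$
\end{lemma}

\begin{proof}
Let $D:={\rm diag}(D_i)$, $\mathcal E:=\sqrt n\,D\BB$, and $M:=K\cap\mathcal E$.
The function $x\mapsto\vol(K\cap(x+\mathcal E))$ is even and log-concave, so it is
largest at the origin. It has integral $\vol K\cdot\vol\mathcal E$ and vanishes
outside $2\sqrt n\,\BB$. Hence $\vol M\ge c^n\vol\mathcal E$.
For the polar bodies, the Blaschke--Santal\'o inequality
$\vol M\cdot\vol M^\circ\le\vol\mathcal E\cdot\vol\mathcal E^\circ$ now gives
$\vol M^\circ\le C^n\vol\mathcal E^\circ$. Since $\mathcal E^\circ\subset M^\circ$,
the usual packing argument covers $M^\circ$ by at most
$3^n\vol M^\circ/\vol\mathcal E^\circ\le C^n$ translates of
$\mathcal E^\circ=\{\xi\colon\sqrt n\,|D\xi|\le1\}$.

Suppose that $G(x)\le nT$. Every $u\in M$ satisfies $|u|_B^2\le nT$, so
$$
\langle u,\nabla g(x)\rangle\le\psi(x)+|u|_B^2\le2nT.
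$$
This means that $2Bx+b\in2nTM^\circ$. Consequently, $\{G\le nT\}$ is covered by at most
$C^n$ sets of the form $\{x\colon|DB(x-a)|\le T\sqrt n\}$.
Let $I:=\{i\colon D_i<1\}$. For $i\in I$ we have $D_i|\lambda_i|=T/D_i$,
so each of these sets lies in a cylinder
$$
A=\Bigl\{x\colon\sum_{i\in I}(x_i-a_i)^2/D_i^2\le n\Bigr\}.
$$
Applying \eqref{slice} to $(X_i)_{i\in I}$, we obtain $P(X\in A)\le C^n\prod_iD_i$.

It remains to treat $|\partial_v\rho|$. Fix $i$, and let $x'$, $X'$, $A'$ be the
projections of $x$, $X$, $A$ which omit the $i$-th coordinate. Let $\rho_i$ be the
density of $X'$. Inequality \eqref{hom} with $t=\frac12$ and $y=\tau e_i$,
$|\tau|\le\frac1{10}$, shows that $\max_{x_i}\rho(x)\le C^n\rho_i(x'/2)$.
Since $\rho$ is unimodal on lines,
$$
\int_A|\partial_i\rho|\,dx\le2\int_{A'}\max_{x_i}\rho\,dx'
\le C^nP(2X'\in A')\le C^n\prod_{j\ne i}D_j,
$$
where \eqref{slice} was used once more. On $\{G\le nT\}$ we have $|v|_B^2\le nT$
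and $|v|\le\sqrt n$, whence $|v_i|\le\sqrt nD_i$. Thus
$$
\int_{A\cap\{G\le nT\}}|\partial_v\rho|\,dx
\le\sqrt n\sum_iD_i\int_A|\partial_i\rho|\,dx\le C^n\prod_jD_j.
$$
Summation over the cylinders completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let $s:=|\lambda_1\cdots\lambda_k|^{1/k}$ and $T_0:=sC^{-2n/k}$, with $C$ from
Lemma~\ref{L4}. For $0<\tau\le1$ that lemma gives
$\omega(G\le nT_0\tau)\le\tau^{k/2}\le\tau^{3/2}$. In particular, $G>0$ almost
everywhere. Since $\omega(\R^n)\le C$ and $3/2>4/3$, we obtain
\begin{equation}\label{neg}
\Bigl(\int G^{-4/3}\,d\omega\Bigr)^{3/4}\le\frac{C}{nT_0}.
\end{equation}

Fix a test function $\varphi$ and let $\Phi'=\varphi$. As in \cite{K}, we use the
identity
\begin{equation}\label{id}
\bigl(\varphi(f)-\varphi(g)\bigr)\partial_vg
=\partial_v\bigl(\Phi(f)-\Phi(g)\bigr)-\varphi(f)\,\partial_vh
\end{equation}
and the bound $|\Phi(f)-\Phi(g)|\le|h|$. For $\varepsilon>0$, Lemma~\ref{L2} gives
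$$
\Bigl|\dv\Bigl(\frac{\rho v}{G+\varepsilon}\Bigr)\Bigr|
\le\frac{|\partial_v\rho|+(n+2)\rho}{G+\varepsilon}.
$$
We multiply \eqref{id} by $\rho/(G+\varepsilon)$ and integrate by parts. This is
legitimate because $v$ is bounded, all the functions are locally Lipschitz, and
$\rho,\nabla\rho$ decay exponentially. Letting $\varepsilon\to0$, we get
$$
\E\bigl[\varphi(f(X))-\varphi(g(X))\bigr]
\le3n\int\frac{|h|}{G}\,d\omega+\int\frac{|\partial_vh|}{G}\rho\,dx.
$$
By H\"older's inequality, Lemma~\ref{L3}, and \eqref{neg}, the right hand side is
at most $C(d)\|h\|_4/T_0$. The moment comparison finishes the proof.
\end{proof}

\section{Proof of the dimension-free bounds}

We now remove the ambient dimension from Theorem~\ref{T1}.

\begin{theorem}\label{T2}
Let $X$ be an isotropic log-concave vector in $\R^n$, let $g$ be given by \eqref{g},
and let $f$ be a polynomial of degree at most $d$.

{\rm(i)} If $B$ has rank $r\ge3$ and non-zero eigenvalues
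$\lambda_1,\ldots,\lambda_r$, then \eqref{main1} holds.

{\rm(ii)} If $s_1,\ldots,s_k$, $k\ge2$, are non-zero eigenvalues of $B$ of one sign
and $B$ has $m$ eigenvalues of the opposite sign, then \eqref{main2} holds.

Eigenvalues are counted with multiplicities.
\end{theorem}

The factor $(1+m)^2$ comes from the following statement,
in which $g$ may have any degree.

\begin{theorem}\label{T3}
Let $X$ be an isotropic log-concave vector in $\R^n$ and let $f,g$ be polynomials
of degree at most $d$. Let $p\ge2$ and $m\ge0$ be integers with $p\le d$ and
$p+m\le n$, and let $s_1,\ldots,s_p>0$. Assume that
\begin{equation}\label{convex}
\langle\nabla g(x+u)-\nabla g(x),u\rangle\ge\bigl(s_1u_1^2+\cdots+s_pu_p^2\bigr)^{p/2}
\end{equation}
for all $x$ and all $u$ with $u_{p+1}=\cdots=u_{p+m}=0$. Then
$$
\TV\bigl(f(X),g(X)\bigr)\le\frac{C(d)(1+m)^p}{\sqrt{s_1\cdots s_p}}\,\|f-g\|_2.
$$
\end{theorem}

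Our first lemma is a form of the localization theorem of Fradelizi and
Gu\'edon \cite{FG}. We include its short proof.

\begin{lemma}\label{L5}
Let $X$ be a bounded log-concave vector in $\R^n$ and let $F_0,\ldots,F_J$ be
continuous functions. There is a log-concave vector $Y$, with values in an affine
subspace of dimension at most $J$, such that
$$
\E F_0(Y)\ge\E F_0(X),\qquad \E F_j(Y)=\E F_j(X),\quad1\le j\le J.
$$
\end{lemma}

\begin{proof}
We may assume that $\E F_j(X)=0$ for $j\ge1$. Consider the log-concave probability
measures $\nu$ on the support of $X$ with $\int F_j\,d\nu=0$ for $j\ge1$.
They form a weakly compact set. Among those which maximize $\int F_0\,d\nu$, choose one
which maximizes $\sum_i2^{-i}(\int\chi_i\,d\nu)^2$, where $(\chi_i)$ is dense in the
unit ball of the space of continuous functions on that support.
The last functional is continuous and strictly convex.

Suppose that the support of $\nu$ has dimension at least $J+1$. Take a point $x_0$ in its
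relative interior and a $(J+1)$-dimensional subspace parallel to it.
On the unit sphere of this subspace, the mapping
$$
\theta\mapsto\Bigl(\int_{\langle x-x_0,\theta\rangle>0}F_j\,d\nu\Bigr)_{j=1}^J
$$
is continuous and odd. It has a zero by the Borsuk--Ulam theorem. The normalized
restrictions of $\nu$ to the two corresponding half-spaces are distinct and satisfy
the constraints, and $\nu$ is their proper convex combination.
So both maximize $\int F_0\,d\nu$, which contradicts the choice of $\nu$.
\end{proof}

Preserving the covariance of $l$ coordinates takes about $l^2/2$ constraints,
which is too many for Theorem~\ref{T1}. It turns out that $l+3$ constraints are enough
to control its determinant. The device of giving all pieces a common center is borrowed
from the theory of waists (see \cite{Gr}, \cite{Kl}).

\begin{lemma}\label{L6}
Let $X$ be a bounded isotropic log-concave vector in $\R^n$, let $\Pi$ be the
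projection onto the first $l$ coordinates, and let $F_0$ and $h$ be continuous.
There is a log-concave vector $Y$, with values in an affine subspace of dimension
at most $l+3$, such that $\E F_0(Y)\ge\E F_0(X)$, $\E h(Y)^2=\E h(X)^2$, and
the covariance matrix $\Sigma$ of $\Pi Y$ satisfies
$$
\tr\Sigma=l,\qquad\det\Sigma\ge c^l.
$$
\end{lemma}

\begin{proof}
Let $0<\eta\le\frac1{10}$, and let $\chi$ be a continuous function on $\R^l$ with
$1_{\eta\BB}\le\chi\le1_{2\eta\BB}$. Apply Lemma~\ref{L5} to the functions
$x_1,\ldots,x_l$, $|\Pi x|^2$, $h^2$, $\chi(\Pi x)$. Then $\Pi Y$ is centered and
$\tr\Sigma=l$. In law, $\Pi Y=\Sigma^{1/2}W$ with an isotropic log-concave $W$ in $\R^l$.
(On the kernel of $\Sigma$ we take independent normal coordinates.)

Let $\sigma_i^2$ be the eigenvalues of $\Sigma$ and put
$\tau_i:=\max\{\sigma_i,10\eta\}$. The ellipsoid with semiaxes $\eta/\tau_i$ along
the eigenvectors lies in $\frac1{10}\BB$, and $\Sigma^{1/2}$ maps it into $\eta\BB$.
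By Lemma~\ref{L1} for $W$ and by \eqref{slice} for $\Pi X$,
$$
\frac{c^l\vol(\eta\BB)}{\tau_1\cdots\tau_l}\le P(|\Pi Y|\le\eta)
\le\E\chi(\Pi Y)=\E\chi(\Pi X)\le C_0^l\vol(2\eta\BB).
$$
Thus $\tau_1\cdots\tau_l\ge c_2^l$, where the absolute constant $c_2$ does not depend
on $\eta$. Each $\tau_i$ is at most $\sqrt l$. If $\eta$ was chosen so that
$10\eta\,l^{(l-1)/2}<c_2^l$, then no $\tau_i$ can equal $10\eta$.
Hence $\det\Sigma=(\tau_1\cdots\tau_l)^2\ge c_2^{2l}$.
\end{proof}

The last lemma adapts the polar coordinate argument of \cite{K},
which goes back to \cite{BKP}.

\begin{lemma}\label{L7}
Let $X$ be an isotropic log-concave vector in $\R^n$ and let $f,g$ be polynomials of
degree at most $d$. Let $H$ be a subspace of dimension $p$, $2\le p\le d$, and let
$L\colon H\to\R^p$ be linear and invertible. If
$\langle\nabla g(x+u)-\nabla g(x),u\rangle\ge|Lu|^p$ for all $x\in\R^n$, $u\in H$, then
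$$
\TV\bigl(f(X),g(X)\bigr)\le C(d)\,n^p|\det L|^{-1}\|f-g\|_1.
$$
\end{lemma}

\begin{proof}
We assume that $\rho$ is smooth, as in Section 2. For $y\in H^\perp$ put
$S(y):=\sup_{y+H}|h|\rho$. We first show that
\begin{equation}\label{trace}
\int_{H^\perp}S(y)\,dy\le C(d)\,n^p\|h\|_1.
\end{equation}
Let $x\in y+H$. The function $(t,u)\mapsto h((1-t/n)x+u/n)$ is a polynomial of degree
at most $d$ on $\R\times H$. So its value $h(x)$ at the origin is bounded by $C(d)$
times its $L^1$ norm over $\{\frac14\le t\le\frac12,\ |u|\le\frac1{40}\}$.
On this set $u/t\in\Omega$, and \eqref{hom} gives $\rho(x)\le C\rho((1-t/n)x+u/n)$. Hence
$$
S(y)\le C(d)\,n^p\int_{1/4}^{1/2}\int_{(1-t/n)y+H}|h|\rho\,dx\,dt.
$$
Integration in $y$ gives \eqref{trace}, because $(1-t/n)^{-n}\le2$.

Next, on every line,
\begin{equation}\label{line}
\int\bigl(|h||\rho'|+|h'|\rho\bigr)\le C(d)\sup|h|\rho.
\end{equation}
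Indeed, after rescaling we may assume that the restriction of $\rho$ is an isotropic
density on $\R$. Then $\rho\ge c$ on $[-\frac1{10},\frac1{10}]$, so the coefficients of
$h$ are bounded by $C(d)\sup|h|\rho$. It remains to use $\rho(t)\le Ce^{-c|t|}$ and
$\int_j^{j+1}|\rho'|\le2\sup_{[j,j+1]}\rho$.

Fix $y$. The function $g$ is coercive on $y+H$, so it attains its minimum there at some
point $a$. For a unit vector $\theta\in H$ we restrict all functions to the ray $a+t\theta$,
$t>0$. By assumption, $g'(t)\ge t^{p-1}|L\theta|^p$. Thus $w(t):=t^{p-1}/g'(t)$ takes
values in $(0,|L\theta|^{-p}]$. It is a rational function of bounded degree, so its
variation is at most $C(d)|L\theta|^{-p}$. Using \eqref{id} along the ray,
integration by parts, and \eqref{line}, we obtain
\begin{multline*}
\int_0^\infty\bigl(\varphi(f)-\varphi(g)\bigr)\rho\,t^{p-1}dt
=\int_0^\infty\bigl[(\Phi(f)-\Phi(g))'-\varphi(f)h'\bigr]w\rho\,dt\\
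\le S(y)\Bigl(\sup w+\int_0^\infty|w'|\,dt\Bigr)
+\sup w\int_0^\infty\bigl(|h||\rho'|+|h'|\rho\bigr)dt
\le\frac{C(d)S(y)}{|L\theta|^{p}}.
\end{multline*}
The average of $|L\theta|^{-p}$ over the unit sphere of $H$ equals $|\det L|^{-1}$.
We integrate in $\theta$ and then in $y$, and apply \eqref{trace}.
\end{proof}

In both proofs below we fix a test function $\varphi$ and put
$F_0:=\varphi(f)-\varphi(g)$. We may assume that $X$ is bounded: condition it on a
large ball, return to the isotropic position, and pass to the limit.
The localized vector $Y$ is written as $Y=y_0+UW$, where $W$ is an isotropic
log-concave vector in $\R^N$ and $N$ is the dimension of the support of $Y$.
It suffices to estimate $\E F_0(Y)$. To do so, we apply the preceding results
to $W$ and the polynomials $f(y_0+U\,\cdot)$, $g(y_0+U\,\cdot)$.
In each case the $L^2$ norm of their difference equals the original $\|f-g\|_2$.

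\begin{proof}[Proof of Theorem \ref{T3}]
Apply Lemma~\ref{L5} to $h^2$ and to the functions $x_i$ and $x_ix_j$,
where $i\le p$ and $j\le p+m$. Then $N\le C(d)(1+m)$. The vectors $w_j:=U^Te_j$ satisfy
$$
\langle w_i,w_j\rangle={\rm Cov}(Y_i,Y_j)=\delta_{ij},\qquad i\le p,\quad j\le p+m.
$$
So, for $w=\sum_{i\le p}t_iw_i$, the first $p+m$ coordinates of $Uw$ are
$t_1,\ldots,t_p,0,\ldots,0$. By \eqref{convex}, Lemma~\ref{L7} applies with
$H={\rm span}(w_1,\ldots,w_p)$ and $Lw=(\sqrt{s_i}\,t_i)_{i\le p}$.
Since $|\det L|=\sqrt{s_1\cdots s_p}$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We assume that $B$ is diagonal. The quadratic part of $g(y_0+U\,\cdot)$ has the matrix
$\widetilde B:=U^TBU$. When $Y$ comes from Lemma~\ref{L6}, the matrix $R:=\Pi U$
satisfies $RR^T=\Sigma$.

(i) Place the non-zero eigenvalues first and apply Lemma~\ref{L6} with $l=r$.
Then $\widetilde B=R^T\Lambda R$ with $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_r)$.
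The non-zero eigenvalues of $\widetilde B$ are those of $\Lambda\Sigma$.
Their product is at least $c^r|\lambda_1\cdots\lambda_r|$ in modulus.
Since $N\le r+3\le2r$, Theorem~\ref{T1} with $k=r$ gives \eqref{main1}.

(ii) Changing the signs of $f$ and $g$ if necessary, we assume that
$s_1\ge\cdots\ge s_k>0$. If we place the $m$ negative eigenvalues right after $s_1,s_2$,
then \eqref{convex} holds with $p=2$. As $\sqrt{s_1s_2}\ge(s_1\cdots s_k)^{1/k}$,
Theorem~\ref{T3} gives \eqref{main2} with the factor $(1+m)^2$.
This settles the case $k=2$, because $(1+m)^2\le16^{m/2}$.

Let $k\ge3$. Now place $s_1,\ldots,s_k$ first and the negative eigenvalues next,
and apply Lemma~\ref{L6} with $l=k+m$. For $t\in\R^k$ put $w:=R^T\Sigma^{-1}(t,0)$.
Then $Rw=(t,0)$. All the remaining eigenvalues of $B$ are non-negative, so
$$
\langle\widetilde Bw,w\rangle\ge\sum_{i\le k}s_it_i^2,\qquad
|w|^2=\langle\Gamma t,t\rangle,
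$$
where $\Gamma$ is the upper left $k\times k$ block of $\Sigma^{-1}$.
Let $\Sigma_-$ be the lower right $m\times m$ block of $\Sigma$
(with determinant $1$ if $m=0$). By Jacobi's identity,
$$
\det\Gamma=\frac{\det\Sigma_-}{\det\Sigma}\le\frac{e^{\tr\Sigma}}{\det\Sigma}\le C^l.
$$
Thus the form $\widetilde B$ is positive definite on the $k$-dimensional subspace of
these vectors $w$, and its determinant there is at least $C^{-l}s_1\cdots s_k$.
By Cauchy's interlacing theorem, the $k$ largest eigenvalues of $\widetilde B$ are positive
and their product obeys the same bound. Since $N/k\le2+m/k$, Theorem~\ref{T1}
gives \eqref{main2} with the factor $C^{m/k}$.
\end{proof}

\section{Applications}

We begin with the regularity of a single distribution.

\begin{corollary}\label{C1}
Under the assumptions of either part of Theorem~\ref{T2}, let $\kappa$ be the
coefficient of $\|f-g\|_2$ in the corresponding bound with $d=2$. Then $g(X)$ has a density
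whose total variation is at most $\kappa$. In particular,
for all $a\in\R$, $\varepsilon>0$, and $t\ne0$,
$$
P\bigl(|g(X)-a|\le\varepsilon\bigr)\le\kappa\varepsilon,\qquad
\bigl|\E e^{itg(X)}\bigr|\le\kappa/|t|.
$$
Moreover, \eqref{vdc} holds for all invertible symmetric $B$, all $b$, and all convex bodies
$Q\subset\R^n$ of volume one, $n\ge3$.
\end{corollary}

\begin{proof}
Taking $f=g+\varepsilon$ and letting $\varepsilon\to0$, we get
$|\E\varphi'(g(X))|\le\kappa\|\varphi\|_\infty$. This is the first claim.
The density is then at most $\kappa/2$, and the two displayed bounds follow.

Write a uniform point of $Q$ as $x_0+\Sigma^{1/2}X$ with isotropic $X$.
The density of $X$ equals $(\det\Sigma)^{1/2}$ on its support, so
$\det\Sigma\ge c^n$ by Lemma~\ref{L1}. It remains to use part (i) of
Theorem~\ref{T2} for the matrix $\Sigma^{1/2}B\Sigma^{1/2}$.
\end{proof}

Next we extend the comparison of norms of Gaussian vectors from \cite{K}
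(see \cite{GNSU} for the Kolmogorov distance). Here we use Letwin's inequality
(see \cite[Theorem~2.1]{Liu}): ${\rm Var}\langle AX,X\rangle\le8\|A\|_{HS}^2$
for every symmetric $A$ and every isotropic log-concave $X$.

\begin{corollary}\label{C2}
Let $X$ be an isotropic log-concave vector and let $Y_j=\Sigma_j^{1/2}X-a_j$, $j=1,2$,
where the matrices $\Sigma_j$ are positive semidefinite. If $s_1\ge s_2>0$ are the two
largest eigenvalues of $\Sigma_1$, then
\begin{multline*}
\TV\bigl(|Y_1|,|Y_2|\bigr)\le\frac{C}{\sqrt{s_1s_2}}
\Bigl(\|\Sigma_1-\Sigma_2\|_{HS}\\
+\bigl|\E|Y_1|^2-\E|Y_2|^2\bigr|
+\bigl|\Sigma_1^{1/2}a_1-\Sigma_2^{1/2}a_2\bigr|\Bigr).
\end{multline*}
\end{corollary}

\begin{proof}
Squaring the norms does not change the distance. Apply \eqref{main2} with $k=2$, $m=0$
to $g(x)=|\Sigma_1^{1/2}x-a_1|^2$ and $f(x)=|\Sigma_2^{1/2}x-a_2|^2$. By Letwin's inequality,
$$
\|f-g\|_2\le|\E h(X)|+\sqrt8\,\|\Sigma_1-\Sigma_2\|_{HS}
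+2\bigl|\Sigma_1^{1/2}a_1-\Sigma_2^{1/2}a_2\bigr|.\qedhere
$$
\end{proof}

Theorem~\ref{T3} also gives the exact number of variables needed for even powers.

\begin{corollary}\label{C3}
Let $p$ be even, $2\le p\le d$, and let $g(x)=\sum_{i=1}^n(x_i-a_i)^p$. If $n\ge p$, then
$$
\TV\bigl(f(X),g(X)\bigr)\le C(d)\|f-g\|_2
$$
for every isotropic log-concave $X$ in $\R^n$ and every polynomial $f$ of degree at
most $d$. For $n<p$ no linear bound holds when $X$ is standard normal.
\end{corollary}

\begin{proof}
Since $((t+u)^{p-1}-t^{p-1})u\ge2^{2-p}u^p$, condition \eqref{convex} holds with $m=0$ and
with numbers $s_j$ depending only on $p$. If $n<p$ and $X$ is standard normal, then
$P(g(X)\le\varepsilon)$ is of order $\varepsilon^{n/p}$ as $\varepsilon\to0$.
This rules out a linear bound for $f=g+\varepsilon$.
\end{proof}

\begin{remark}\label{sharp}
We justify the claims of optimality made in the introduction.
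By the proof of Corollary~\ref{C1}, a linear bound with constant $\kappa$
forces the density of $g(X)$ to be at most $\kappa/2$.
Let $V_j$ be uniform on the ball of radius $\sqrt{j+2}$ in $\R^j$.
It is isotropic, and ${\rm Var}|V_j|^2=4j/(j+4)\le4$.
The density of $|V_j|^2$ has a jump of height $j/(2j+4)$ at the point $j+2$.
So no rank assumption makes the density continuous.

Let $g(x)=\langle Bx,x\rangle$. If the non-zero eigenvalues of $B$ are $\pm1$, put
independent vectors $V_j$ on its eigenspaces. Then ${\rm Var}\,g(X)\le8$, and
Chebyshev's inequality gives $\kappa\ge c$, which matches \eqref{main1}.

Now let $B$ be diagonal with non-zero entries $s_1\ge s_2\ge\cdots>0$, all of them integer powers
of two. Let $X_1$ be a copy of $V_1$. Group the other coordinates by equal eigenvalues and
put an independent vector $V_j$ on each group. Then $\xi:=g(X)-s_1X_1^2$ has variance at most
$6s_2^2$, and it is independent of $X_1$. Therefore,
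$$
P\bigl(|g(X)-\E\xi|\le5s_2\bigr)\ge P(s_1X_1^2\le s_2)\,P(|\xi-\E\xi|\le4s_2)
\ge c\sqrt{s_2/s_1}.
$$
Hence $\kappa\ge c/\sqrt{s_1s_2}$. In particular, the replacement of $s_1,s_2$ by
Hilbert--Schmidt tails of the spectrum, which is proposed in \cite{K} for Gaussian
vectors, is impossible in the class of log-concave vectors.
\end{remark}

\end{document}
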